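# Spatially Adaptive Histogram Ensembles: Minimax Rates over Besov Classes of Smoothness Below Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Histogram ensembles are credited with two merits: their cells can adapt to local irregularities, and averaging exploits smoothness beyond the Lipschitz order. We obtain both at once, with ordinary histograms and equal weights.

First, we randomize an adaptive tree so that the $L_1$ bias of the ensemble is at most a constant times the average error of piecewise *affine* approximation on the members' own boxes, plus a term proportional to the probability of stopping at the root. The main restriction is that stopping probabilities grow at a limited rate down the tree.

Secondly, consider bounded, compactly supported densities in an anisotropic Besov ball with integrability $p$, all directional smoothness indices below two, and harmonic mean smoothness $s>d(1/p-1/r)$. Honest ensembles of $n$ box histograms, with stopping probabilities set by a pilot estimate, attain the minimax rate $n^{-s/(2s+d)}$ in $L_r$ for $1\le r\le2$, with no logarithmic factor. In $L_1$ they do so without knowing the class.

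Thirdly, our ensembles contain rare, very large cells, and this is necessary. For isotropic smoothness $1<s<2$ and $p<1$, an honest ensemble of well-shaped convex cells, or of boxes in non-adaptively chosen frames, cannot be $L_1$-minimax unless it allows cells that exceed the optimal bin width by a power of $n$.

## 1 Introduction

Given independent observations from a density $f$ on $\mathbb R^d$, a histogram estimates $f$ by a constant on each cell of a partition. There are two established ways to improve it. One is to choose the cells from the data, making them small where $f$ is irregular. The other is to average many randomly displaced histograms (Scott, 1985; López-Rubio, 2014).

Hang (2019) proposes histogram transform ensembles as a way to combine local adaptivity with global smoothness. His theory treats data-independent partitions with comparable bin widths and shows that averaging improves the rate on $C^{1,\alpha}$. The adaptive version of his algorithm is studied only experimentally.

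The same division runs through the literature. Forests with data-independent partitions reach Hölder smoothness two (Mourtada et al., 2020; O'Reilly and Tran, 2024). But linear estimators are suboptimal when smoothness is measured in a weaker norm than the loss, which is the usual model of spatial inhomogeneity (Donoho et al., 1996). Adaptive trees with constant leaves handle inhomogeneity, but their guarantees stop at smoothness one (Jeong and Ročková, 2023; Xu, Ghosh and Tan, 2026; Xu, Cai and Tan, 2026).

There is a reason for this gap. Averaging works because the first-order errors of the members cancel, and changing the bin width from place to place disturbs the cancellation. We show that the obstruction is real and that it can be overcome.

*(i)* We randomize the splitting and stopping of a tree so that the first-order errors telescope exactly, however the tree adapts within stated limits. The ensemble of constant leaves then has at most the $L_1$ bias of affine leaves, up to a constant factor and a root term (Theorem 3).

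*(ii)* We deduce minimax rates in $L_r$, $1\le r\le2$, for bounded, compactly supported densities in anisotropic Besov classes of smoothness below two. Every integrability index with $s>d(1/p-1/r)$ is allowed (Theorem 4 and Corollary 5).

*(iii)* For isotropic $1<s<2$ and $p<1$, and under a condition on the cell shapes, we prove that honest ensembles without very large cells lose a power of $n$ in $L_1$, however they refine (Theorem 6).

Section 2 describes the construction. Section 3 states and discusses the main results. Section 4 analyses the error terms, Section 5 contains the proofs, and Section 6 concludes.

## 2 Methodology

### 2.1 Notations

We write $\mu$ for Lebesgue measure and fix a loss exponent $r\in[1,2]$. Densities and their pilot estimates vanish outside $[0,1]^d$.

A box $B$ has sides $B_i$, side lengths $|B_i|$ and centre $c_B$. Its concentric threefold dilate is $3B$. Let $L_B$ be the $L_2(B)$-projection onto affine functions, and let
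$$S_Bf(x):=\nabla(L_Bf)\cdot(x-c_B)\,\mathbf 1_B(x)$$
be its slope part. The kernel of $S_B$ is bounded by $3d/\mu(B)$, so $S_B$ has norm at most $3d$ on $L_r(B)$. Hence the seminorm $e_f(B):=\|f-L_Bf\|_{L_r(B)}$ satisfies
$$e_f(B)\le(2+3d)\|f-a\|_{L_r(B)}\quad\text{for every affine }a.\tag{1}$$

Let $\mathrm D$ be the empirical measure of a sample of size $n$. Let $\pi$ be a finite partition, into bounded convex cells, of a set containing $[0,1]^d$. Put
$$f_{\mathrm D,\pi}:=\sum_{A\in\pi}\frac{\mathrm D(A)}{\mu(A)}\mathbf 1_A,\qquad P_\pi f:=\sum_{A\in\pi}\frac{\int_Af}{\mu(A)}\mathbf 1_A .$$

An **honest ensemble** is
$$f_{\mathrm D,\mathrm E}:=\frac1T\sum_{t=1}^Tf_{\mathrm D,\pi_t},$$
where $\pi_1,\dots,\pi_T$ are drawn independently from a law $\Pi$. The law may depend on an auxiliary sample independent of $\mathrm D$, as in Wager and Athey (2018). Our auxiliary sample also has size $n$. We write
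$$K_\Pi:=\mathbb E_\Pi P_\pi,\qquad N(\Pi):=\mathbb E_\Pi\#\pi .$$
The operator $K_\Pi$ is symmetric and is a contraction on $L_r$.

### 2.2 Splits That Contract Linear Functions

**Lemma 1.** *For every integer $m\ge2$ there are a number $\lambda_m\in(0,7/m^2]$ and a random partition of $[0,1)$ into $m$ intervals, generated by one uniform variable, with the following properties. Every interval has length at most $15/m$. The midpoint $c(x)$ of the interval containing $x$ satisfies*
$$\mathbb E[x-c(x)]=\lambda_m\,(x-\tfrac12),\qquad 0<x<1.\tag{2}$$
*For $m=2$ this is a single uniform cut, and $\lambda_2=1/2$.*

We call this partition, rescaled to any interval, an *$m$-split*. It is essential that (2) holds exactly, up to the endpoints.

### 2.3 Randomly Stopped Trees

Fix $\Lambda\ge1$ and $\theta_0\in(0,1]$. Let $U_0,U_1,\dots$ be independent and uniform on $[0,1)^d$. Level $0$ of the tree consists of the $2^d$ cubes $k-U_0+[0,1)^d$, $k\in\{0,1\}^d$.

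Each box $B$ has a stopping probability $\theta(B)$, equal to $\theta_0$ at level $0$. For a box $B$ of level $j$, a *rule* chooses integers $m_i(B)$ and a number $\theta^+(B)$. The children of $B$ are obtained by applying an $m_i(B)$-split to side $i$, using the $i$-th coordinate of $U_{j+1}$. All children receive the stopping probability $\theta^+(B)$.

A rule is **admissible** if the following hold.

1. $m_i(B)^2\ge14\Lambda$ and $0<\theta^+(B)\le\min\{1,\Lambda\theta(B)\}$.
2. The choices depend only on $B$, on $U_0,\dots,U_j$, and on side information that is held fixed.
3. At some non-random level, every box has $\theta(B)=1$.

To draw a member, start from level $0$. Stop at each box reached with probability $\theta(B)$, using independent coins, and otherwise pass to all its children. Let $\pi^\circ$ be the partition into stopped boxes.

In each $B\in\pi^\circ$, cut side $i$ once, at a uniform point, with probability
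$$\eta_i(B):=2\lambda_{m_i(B)}\,\frac{(1-\theta(B))\,\theta^+(B)}{\theta(B)}\in[0,1].\tag{3}$$
These *finishing cuts* are independent. They produce the partition $\pi$, and $\#\pi\le2^d\#\pi^\circ$.

Given the tree, the probability that $B\in\pi^\circ$ is
$$w(B):=\theta(B)\prod_{\tilde B\supsetneq B}(1-\theta(\tilde B)),$$
where the product runs over the ancestors of $B$. These weights sum to one along every path.

### 2.4 Main Algorithm

For $\mathbf s\in(0,2)^d$, define
$$\frac ds:=\sum_i\frac1{s_i},\qquad \alpha_i:=\frac s{s_i},\qquad \alpha_-:=\min_i\alpha_i,\qquad \sigma:=\frac{s+2\alpha_-}2 .$$
Then $\sum_i\alpha_i=d$ and $s<\sigma<2\alpha_-$. We can therefore fix an integer $q\ge1$ such that, with $b:=2^q$,
$$m_0:=\lceil\sqrt{14b^\sigma}\,\rceil\le b^{\alpha_-}/2 .$$
Put $h_j:=b^{-j}$, $\Lambda:=b^\sigma$, $1/p_0:=\sigma/d+1/r$ and $\kappa:=\sigma p_0/d=1-p_0/r$.

> **Algorithm 1.** *Input:* $\mathbf s$, a base level $J\ge0$, and a guide $g\in L_r$.
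>
> Set $\theta_0:=h_J^\sigma$, $\tau:=h_J^{s+d/r}$ and $\tau_j:=\tau(1+|j-J|)^2$. For a box $B$ of level $j$, take
> $$m_i(B):=\max\bigl\{m_0,\lceil15|B_i|/h_{j+1}^{\alpha_i}\rceil\bigr\},$$
> $$\gamma(B):=\min\bigl\{1,(\tau_j/e_g(B))^\kappa\bigr\},\qquad \theta^+(B):=\min\{\Lambda\theta(B),\gamma(B)\}.$$
> *Output:* the law $\Pi(g,\mathbf s,J)$ of the resulting partition $\pi$.

Stopping is thus delayed where the guide is far from affine. The rule is admissible: $e_g(B)$ is bounded and $\tau_j\to\infty$, so $\gamma=1$ at all deep levels, and from there $\theta$ grows geometrically to one. The integrability index $p$ is not an input.

## 3 Theoretical Results

### 3.1 Fundamental Assumptions

Let $\mathcal Q_k$ be the grid of boxes with side lengths $2^{-k\alpha_i}$. An *atom* on $Q\in\mathcal Q_k$ is a $C^2$ function $\phi_Q$ supported in $3Q$ whose derivatives of order at most two are bounded by one after $Q$ is rescaled to a unit cube.

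**Definition 2.** The class $\mathcal B(\mathbf s,p,R)$ consists of the densities $f\le R$ that vanish outside $[0,1]^d$ and can be written in $L_1$ as
$$f=\sum_{k\ge0}f_k,\qquad f_k=\sum_{Q\in\mathcal Q_k}a_Q\phi_Q,\qquad \Bigl(\sum_{Q\in\mathcal Q_k}2^{-kd}|a_Q|^p\Bigr)^{1/p}\le R\,2^{-ks}.$$

This is the atomic description of a ball in the anisotropic Besov space $B^{\mathbf s}_{p,\infty}(\mathbb R^d)$. Every function in that space has such a representation, with $R$ proportional to its quasi-norm (Farkas, 2000). Our proofs use only Definition 2.

**Assumption A.** $\mathbf s\in(0,2)^d$, $0<p\le r$, and $\delta:=s-d(1/p-1/r)>0$.

Classes with $p>r$ are contained in a class with $p=r$, because the support is compact. The condition $\delta>0$ is the usual condition for compact embedding in $L_r$. Constants $C,c$ may depend on $d,r,\mathbf s,p,R$.

We write $\varepsilon_n:=n^{-s/(2s+d)}$. For large $R$, no estimator has worst-case risk of smaller order. This is the standard Assouad bound for a smooth density perturbed by atoms of one level (Tsybakov, 2009, Chapter 2).

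### 3.2 Constant Leaves versus Affine Leaves

**Theorem 3.** *For every admissible rule and every integrable $f$ vanishing outside $[0,1]^d$,*
$$\|f-K_\Pi f\|_1\le3d\,\theta_0\|f\|_1+(2+3d\Lambda)\,\mathbb E\sum_{B\in\pi^\circ}\|f-L_Bf\|_{L_1(B)} .$$

No smoothness is assumed, and the rule may vary arbitrarily in space. The members contain no affine fits, yet the right-hand side is the average error of affine leaves on the stopped boxes.

### 3.3 Convergence Rates under $L_r$-Norm

**Theorem 4.** *Let Assumption A hold, and let $g$ be any estimator computed from the auxiliary sample.*

*(i) Choose $J$ with $h_J\le n^{-1/(2s+d)}<bh_J$. For every $f\in\mathcal B(\mathbf s,p,R)$, the ensemble drawn from $\Pi(g,\mathbf s,J)$ satisfies*
$$\mathbb E\|f_{\mathrm D,\mathrm E}-f\|_r\le C\bigl(\varepsilon_n+\mathbb E\|g-f\|_r+T^{-1/2}\bigr).\tag{4}$$

*(ii) There is a choice of $\Pi$, depending only on $g$, $n$ and $r$, for which (4) holds simultaneously for all classes satisfying Assumption A.*

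**Corollary 5.** *Let $T\ge n$. For each $r\in[1,2]$ and each class satisfying Assumption A, there is an honest ensemble of box histograms with*
$$\sup_{f\in\mathcal B(\mathbf s,p,R)}\mathbb E\|f_{\mathrm D,\mathrm E}-f\|_r\le Cn^{-s/(2s+d)}.$$
*For $r=1$, one such estimator works for all these classes simultaneously.*

### 3.4 Lower Bound for Ensembles without Large Cells

**Assumption B.** All cells have diameter at most a non-random number $\Delta$, and one of the following holds.

(a) Every cell contains a ball whose radius is $c_0$ times the diameter of the cell.

(b) Every member consists of boxes in one orthonormal frame. The law of the frame is fixed in advance and does not depend on the data or on $f$.

Case (a) includes histogram transforms with comparable bin widths and their dyadic refinements. Case (b) includes axis-parallel trees and the randomly rotated cells of Hang's adaptive algorithm. There is no limit on how finely the members refine.

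**Theorem 6.** *Let $r=1$, $\mathbf s=(s,\dots,s)$, $1<s<2$, $0<p<1$ and $s>d(1/p-1)$. Put $\beta:=1-(s-1)p$. There are $c,R_0,\Delta_0>0$, depending only on $d,s,p,c_0$, with the following property.*

*For $R\ge R_0$ and $\Delta\le\Delta_0$, there is $f\in\mathcal B(\mathbf s,p,R)$, depending only on $\Delta$ and the law of the frame, such that every honest ensemble satisfying Assumption B has, for all $n$ and $T$,*
$$\mathbb E\|f_{\mathrm D,\mathrm E}-f\|_1\ge c\min\bigl\{1,\ \Delta^{-\beta d/(d+4)}\,n^{-2/(d+4)}\bigr\}.\tag{5}$$
*If also $N(\Pi)\le C_0\Delta^{-d}$, then, with $c$ depending on $C_0$ as well,*
$$\mathbb E\|f_{\mathrm D,\mathrm E}-f\|_1\ge c\,n^{-s'/(2s'+d)},\qquad s':=1+(s-1)p<s.\tag{6}$$

By (5), the minimax rate requires
$$\Delta\ge c\,\bigl(n^{-1/(2s+d)}\bigr)^{(2-s)/\beta}.$$
The exponent $(2-s)/\beta$ is less than one, since $\beta-(2-s)=(s-1)(1-p)>0$. So the largest cells must exceed the optimal bin width by a power of $n$.

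Bound (6) covers the natural strategy of starting from a grid and refining it adaptively, at the cost of a constant factor in the number of cells.

### 3.5 Comments and Discussions

*Why large cells help.* Heuristically, in one dimension the bias of an ensemble is the derivative of the product of $f'$ and the mean squared bin width. Refining every member near an irregularity lowers that mean square and creates bias nearby. A few members with very wide cells can compensate, because they contribute much to the mean square and little to the estimate. In Algorithm 1, the probability of stopping $l$ levels above $J$ is at most $b^{-\sigma l}$. The bin width therefore has a power-law tail where Hang (2019) uses a bounded range.

*An example.* Let $d=2$, and let $f$ have bounded derivatives up to order two off finitely many Lipschitz curves, across which it may jump. Differences of successive symmetric mollifications give, at level $k$, $O(2^k)$ coefficients of order one and all others of order $4^{-k}$. Thus $f\in\mathcal B((s,s),1/s,R)$ for every $s\in[1,2)$ and some $R$. Corollary 5 gives the $L_1$ rate $n^{-1/3+\epsilon}$ for every $\epsilon>0$.

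*Earlier work.* The rates of Corollary 5 are familiar for wavelet and piecewise polynomial estimators (Donoho et al., 1996; Akakpo, 2012). Forests reach higher Hölder smoothness with signed debiasing weights (Cattaneo et al., 2023) or polynomial leaves (Zhang et al., 2024). We know of no earlier proof that an average of ordinary histograms is minimax on inhomogeneous classes of smoothness above one, and of no earlier result showing that large cells are needed for this.

Several ingredients have precedents. Averaging adaptive Haar approximations over shifts is the cycle spinning of Coifman and Donoho (1995). Averaging over prunings appears in context-tree weighting (Willems et al., 1995). The case $m=2$ of (2) is contained in the moment computations of Arlot and Genuer (2014), and Mahler (2026) states it as an eigenvalue relation. Counting boxes by their local errors goes back to Birman and Solomjak (1967). Our guides are minimum distance estimates in the manner of Yatracos (1985) and Devroye and Lugosi (2001). The new ingredients are the $m$-split with $\lambda_m=O(m^{-2})$, the finishing cuts (3), and the lower bound.

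*Scope.* The ensemble does not beat its guide in rate. The results concern what averages of histograms can achieve, and the guide serves only to set stopping probabilities. The constants are large, and the selection in Theorem 4(ii) is not claimed to be computationally efficient. We do not obtain the exact rate at $s_i=2$, and we do not claim that (5) is sharp.

## 4 Error Analysis

### 4.1 Bounding the Approximation Error

**Proposition 7.** *For every admissible rule and every $f\in L_r$ vanishing outside $[0,1]^d$,*
$$f-K_\Pi f=\mathbb E\Bigl[\theta_0\sum_{B\text{ of level }0}S_Bf+\sum_Bw(B)F_B\Bigr],\tag{7}$$
*where $F_B$ vanishes outside $B$ and $\|F_B\|_r\le(2+3d\Lambda)\,e_f(B)$.*

Let $\mathcal T_j$ be the set of all boxes of level $j$ in the tree of Algorithm 1, whether reached or not.

**Lemma 8.** *The boxes of $\mathcal T_j$ have side lengths at most $h_j^{\alpha_i}$. Each has at most $30^db^{ld}$ descendants $l$ levels below it. Every $Q\in\mathcal Q_{qj}$ meets, in expectation, at most $60^d$ boxes of $\mathcal T_j$.*

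Put $\Phi(z):=\min\{z^{p_0},z^r\}$.

**Lemma 9.** *Let Assumption A hold and let $f\in\mathcal B(\mathbf s,p,R)$. Let $\mathcal T_j$ be any random family of at most $Ch_j^{-d}$ boxes with side lengths at most $h_j^{\alpha_i}$. Suppose every $Q\in\mathcal Q_{qj}$ meets, in expectation, at most $C$ of them. Then*
$$\mathbb E\sum_{B\in\mathcal T_j}\Phi\bigl(e_f(B)/\tau\bigr)\le Ch_J^{-d}\,b^{-c|j-J|}.$$

**Proposition 10.** *Let Assumption A hold. For every $f\in\mathcal B(\mathbf s,p,R)$, every guide $g$ and every $J$, the law $\Pi=\Pi(g,\mathbf s,J)$ satisfies*
$$\|f-K_\Pi f\|_r\le C\bigl(h_J^s+\|f-g\|_r\bigr),\qquad N(\Pi)\le Ch_J^{-d}\bigl(1+h_J^{-sr}\|f-g\|_r^r\bigr).$$

With $g=f$, this says that histograms with $N$ cells on average approximate $f$ to order $N^{-s/d}$ after averaging.

### 4.2 Bounding the Estimation Error

**Proposition 11.** *If $f\le R$ and all cells lie in $[-1,2]^d$, then for fixed $\Pi$,*
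$$\mathbb E\|f_{\mathrm D,\mathrm E}-K_\Pi f\|_r\le3^{d/2}\sqrt R\,\bigl(\sqrt{N(\Pi)/n}+T^{-1/2}\bigr).$$

**Lemma 12.** *For each class satisfying Assumption A, there is an estimator $g$ with $\mathbb E\|g-f\|_r\le C\varepsilon_n$ on that class. For $r=1$, it can be chosen independently of the class.*

## 5 Proofs

### 5.1 Proof Related to Section 2

**Proof of Lemma 1.** Put $M:=m-1$. On $L_2[0,M]$, with functions extended by zero, consider the compact symmetric operator
$$\mathcal Au(y):=\frac12\int_{y-1}^{y+1}u .$$
Write its largest eigenvalue as $1-\lambda$. Testing with $\mathbf 1_{[0,1]}$ gives $\lambda\le1/2$. Moreover,
$$\|u\|_2^2-\langle u,\mathcal Au\rangle=\frac12\int_0^1\|u(\cdot+t)-u\|_2^2\,dt.\tag{8}$$
This shows $\lambda>0$. The right-hand side is at most $\|u'\|_2^2/6$, so taking $u(y)=\sin(\pi y/M)$ gives
$$\lambda\le\frac{\pi^2}{6M^2}\le\frac7{m^2}.$$

The kernel is nonnegative and invariant under reflection. Hence there is a nonnegative top eigenfunction $\omega$, symmetric about $M/2$, with $\int\omega=1$. The eigenvalue equation makes $\omega$ continuous on $[0,M]$. It also makes $\omega$ positive there, since a zero would propagate to the whole interval.

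Let $G(y):=\int_{-\infty}^y\omega$. For a uniform variable $U$, cut $[0,1)$ at the points $G(U+k)$, $k=0,\dots,M-1$.

If $x=G(y)$ with $0<y<M$, the interval containing $x$ is $[G(y-V),G(y-V+1))$, where $V$ is uniform on $[0,1)$. Therefore
$$\mathbb Ec(x)=\frac12\int_{y-1}^{y+1}G .$$
The derivative of this expression in $y$ is $\mathcal A\omega(y)=(1-\lambda)G'(y)$. Its value at $y=M/2$ is $1/2$, by symmetry. So $\mathbb Ec(x)-\frac12=(1-\lambda)(x-\frac12)$, which is (2). For $M=1$ we have $\omega=1$ and $\lambda=1/2$.

Every interval length is a value of $H(y):=G(y+1)-G(y)$. Split a unit shift into shifts by $t$ and $1-t$, integrate over $t$, and use (8). This gives
$$\|H'\|_2^2=\|\omega(\cdot+1)-\omega\|_2^2\le8\lambda\|\omega\|_2^2 .$$
Also $\|H\|_2\le\|\omega\|_2$. The eigenvalue equation and $\lambda\le1/2$ give $\|\omega\|_2^2\le\|\omega\|_\infty\le2\|H\|_\infty$. Hence
$$\|H\|_\infty^2\le\|H\|_2\|H'\|_2\le2\sqrt{8\lambda}\,\|H\|_\infty ,$$
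and $\|H\|_\infty\le2\sqrt{56}/m<15/m$. ∎

### 5.2 Proofs Related to Section 4.1

**Proof of Proposition 7.** Fix $x$. If $x$ lies in no cube of level $0$, all terms vanish. Otherwise let $B^j$ be the box of level $j$ containing $x$, and put
$$c_j:=c_{B^j},\qquad w_j:=w(B^j),\qquad a_j:=L_{B^j}f,\qquad v_j:=\nabla a_j .$$

Suppose the member stops at $B^j$, and let $A\ni x$ be the final cell. Since $a_j$ is affine,
$$f(x)-P_\pi f(x)=v_j\cdot(x-c_A)+(I-P_\pi)(f-a_j)(x).\tag{9}$$
By (2) with $m=2$, averaging over the finishing cuts replaces $(x-c_A)_i$ by $(1-\eta_i/2)(x-c_j)_i$.

The choice (3) gives $w_j\eta_i/2=\lambda_{m_i}w_{j+1}$. By admissibility, $v_j$, $m_i$ and $w_{j+1}$ are functions of $U_0,\dots,U_j$. By (2),
$$\mathbb E[(x-c_{j+1})_i\mid U_0,\dots,U_j]=\lambda_{m_i}(x-c_j)_i .$$
So the expected contribution of the first term of (9) at level $j$ is
$$\mathbb E\bigl[w_j\,v_j\cdot(x-c_j)-w_{j+1}\,v_j\cdot(x-c_{j+1})\bigr].$$

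Only finitely many levels have nonzero weight. Summing over $j$ and regrouping gives
$$\mathbb E\Bigl[\theta_0\,v_0\cdot(x-c_0)+\sum_{j\ge0}w_{j+1}\,(v_{j+1}-v_j)\cdot(x-c_{j+1})\Bigr].$$
Here $v_0\cdot(x-c_0)=S_{B^0}f(x)$ and $(v_{j+1}-v_j)\cdot(x-c_{j+1})=S_{B^{j+1}}(f-a_j)(x)$.

Let $\bar P_B$ be the histogram projection on $B$, averaged over the finishing cuts. We have proved (7) with
$$F_B:=(I-\bar P_B)(f-L_Bf)+\frac{(1-\theta(B))\theta^+(B)}{\theta(B)}\sum_{B'\text{ child of }B}S_{B'}(f-L_Bf)\quad\text{on }B.$$
The operator $\bar P_B$ is a contraction, the fraction is at most $\Lambda$, and the children are disjoint. This gives the bound on $\|F_B\|_r$. The same operator bounds show that all the expectations above exist for almost every $x$. ∎

**Proof of Lemma 8.** The bound on side lengths follows from Lemma 1 and the choice of $m_i$.

The way side $i$ is split depends only on its length, the level, and the $i$-th coordinates of the $U_j$. Hence the descendants of a box form a product partition. Let $n_l$ be the number of intervals $l$ levels below a side of length at most $h_j^{\alpha_i}$. Since $m_i\le m_0+15|B_i|/h_{j+1}^{\alpha_i}$,
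$$n_{l+1}\le m_0n_l+15\,b^{(l+1)\alpha_i}.$$
As $m_0\le b^{\alpha_i}/2$, induction gives $n_l\le30\,b^{l\alpha_i}$. Multiplying over $i$ proves the second claim.

Finally, $\mathcal T_j$ is part of a $\mathbb Z^d$-periodic partition shifted by the independent uniform vector $-U_0$. Given $U_1,\dots,U_j$, the expected number of boxes of the periodic partition that meet $Q$ is
$$\sum_B\prod_i\bigl(|B_i|+h_j^{\alpha_i}\bigr),$$
where the sum runs over one period. This is at most $30^dh_j^{-d}\cdot2^dh_j^d=60^d$. ∎

**Proof of Lemma 9.** Let $k_0:=qj$. For $Q\in\mathcal Q_{k_0}$, let $E_Q(u)$ be the distance in $L_r(3Q)$ from $u$ to the affine functions. The coefficients of level $k$ have $\ell_p$-norm at most $R2^{-k(s-d/p)}$. In particular $\|f_k\|_r\le C2^{-k\delta}$, so the series for $f$ converges in $L_r$.

Suppose $k\ge k_0$. The atoms of level $k$ have bounded overlap, and $p\le r$. Therefore
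$$E_Q(f_k)^p\le C\,2^{-kdp/r}\sum_{Q'\in\mathcal Q_k:\ 3Q'\cap3Q\neq\emptyset}|a_{Q'}|^p .$$
Each $Q'$ occurs for boundedly many $Q$. Hence $\|(E_Q(f_k))_Q\|_{\ell_p}\le C2^{-k\delta}$.

Suppose $k<k_0$. By Taylor's formula, an atom of level $k$ differs from an affine function on $3Q$ by at most $C2^{-2\alpha_-(k_0-k)}$. Each $3Q$ meets boundedly many such atoms, and each atom meets at most $C2^{(k_0-k)d}$ of the sets $3Q$. Hence
$$\|(E_Q(f_k))_Q\|_{\ell_p}\le C\,2^{-k_0d/r}\,2^{-(k_0-k)(2\alpha_--d/p)}\,2^{-k(s-d/p)}=C\,2^{-k_0\delta}\,2^{-(k_0-k)(2\alpha_--s)} .$$

Both $\delta$ and $2\alpha_--s$ are positive, and $\|\cdot\|_{\ell_p}^{\min(p,1)}$ is subadditive. Summing over $k$ gives $\sum_QE_Q(f)^p\le Ch_j^{\delta p}$.

A box of $\mathcal T_j$ that meets $Q$ lies in $3Q$. By (1) and the hypothesis on $\mathcal T_j$,
$$\mathbb E\sum_{B\in\mathcal T_j}e_f(B)^p\le Ch_j^{\delta p}.$$

Define $p_*$ by $1/p_*=s/d+1/r$. Then $\tau=h_J^{d/p_*}$ and $p_0<p_*<p\le r$. For $0<u\le p$, Hölder's inequality and $\#\mathcal T_j\le Ch_j^{-d}$ give
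$$\mathbb E\sum_{B\in\mathcal T_j}\bigl(e_f(B)/\tau\bigr)^u\le Ch_J^{-d}\,(h_j/h_J)^{d(u/p_*-1)} .$$
Since $\Phi(z)\le z^u$ for $p_0\le u\le r$, we may take $u=p$ when $j\ge J$ and $u=p_0$ when $j<J$. ∎

**Proof of Proposition 10.** Lemma 9 applies to the tree, by Lemma 8.

*Number of cells.* For $B\in\mathcal T_j$, put $z(B):=e_g(B)/\tau_j$. Unrolling the recursion shows that a box $B'$ of level $j'$ has
$$\theta(B')=\min\Bigl\{\Lambda^{j'-J},\ \min_{j<j'}\Lambda^{j'-j-1}\gamma(B^j)\Bigr\},$$
where $B^j$ is its ancestor of level $j$.

A box of level $j'\ge1$ can be reached only if its parent has $\theta<1$. So either $j'\le J$, or it has an ancestor $B$ of some level $j\le j'-2$ with $\Lambda^{j'-j-2}\gamma(B)<1$. In the second case $z(B)>1$ and
$$b^{d(j'-j-2)}<z(B)^{\kappa d/\sigma}=\Phi(z(B)).$$
Lemma 8 and geometric summation give
$$N(\Pi)\le Ch_J^{-d}+C\,\mathbb E\sum_B\Phi(z(B)).$$

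By (1), $z(B)\le e_f(B)/\tau+C\|f-g\|_{L_r(B)}/\tau_j$. Also $\Phi(y+y')\le2^r(\Phi(y)+y'^r)$. Since the boxes of one level are disjoint, Lemma 9 yields
$$\mathbb E\sum_B\Phi(z(B))\le Ch_J^{-d}+C\|f-g\|_r^r\sum_j\tau_j^{-r}.$$
The last sum is at most $C\tau^{-r}=Ch_J^{-d-sr}$, which proves the bound on $N(\Pi)$.

*Bias.* The terms of level $0$ in (7) contribute at most $C\theta_0\|f\|_r\le Ch_J^s$. We group the other terms by their parent $B$. The children $B'$ of $B$ have a common weight $w^+(B)\le\gamma(B)$. By (1),
$$\sum_{B'}\|F_{B'}\|_r^r\le Ce_f(B)^r .$$

First consider parents $B\in\mathcal T_j$ with $e_f(B)\le2e_g(B)$. Since $r(1-\kappa)=p_0$,
$$\bigl(\gamma(B)e_f(B)\bigr)^r\le(2\tau_j)^r\,\Phi\bigl(e_f(B)/\tau\bigr).$$
By disjointness and Lemma 9, their children contribute at most $C\tau_j(h_J^{-d}b^{-c|j-J|})^{1/r}$ to the expected $L_r$-norm. The sum over $j$ is at most $C\tau h_J^{-d/r}=Ch_J^s$.

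Every remaining parent satisfies $e_f(B)\le2e_{f-g}(B)\le C\|f-g\|_{L_r(B)}$. The weights along a path sum to one, so Jensen's inequality applies pointwise. Summing over the children of these parents, at all levels together, gives
$$\Bigl\|\sum_{B'}w(B')F_{B'}\Bigr\|_r^r\le\sum_{B'}w(B')\|F_{B'}\|_r^r\le C\sum_Bw^+(B)\int_B|f-g|^r\le C\|f-g\|_r^r .$$
Adding the three contributions completes the proof. ∎

### 5.3 Proofs Related to Section 4.2

**Proof of Proposition 11.** For a fixed partition $\pi$,
$$\mathbb E\|f_{\mathrm D,\pi}-P_\pi f\|_2^2\le\sum_{A\in\pi}\frac{\int_Af}{n\mu(A)}\le\frac{R\,\#\pi}n .$$
By independence of the members,
$$\mathbb E\Bigl\|\frac1T\sum_tP_{\pi_t}f-K_\Pi f\Bigr\|_2^2\le\frac{\|f\|_2^2}T\le\frac RT .$$
On $[-1,2]^d$ we have $\|\cdot\|_r\le3^{d/2}\|\cdot\|_2$. The triangle inequality finishes the proof. ∎

**Proof of Lemma 12.** Let $\mathcal G_N$ be the set of functions that are affine on each leaf of some binary tree of midpoint splits of $[0,1]^d$ with at most $N$ leaves. There are at most $(4d)^N$ such trees.

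*Approximation.* Lemma 9 applies to the nested dyadic grids with side lengths $2^{-\lceil qj\alpha_i\rceil}$. Starting from the unit cube, pass to the next grid inside every box with $e_f(B)>\tau$. At most $Ch_J^{-d}$ boxes are subdivided, each into boundedly many pieces. Every leaf has error at most $\tau$. We obtain
$$f^{(J)}\in\mathcal G_{Ch_J^{-d}},\qquad \|f-f^{(J)}\|_r\le C\tau h_J^{-d/r}=Ch_J^s .\tag{10}$$

*Minimum distance selection.* Let $\mathcal G$ be a countable family of functions on $[0,1]^d$. To each pair $u\ne u'$ in $\mathcal G$ attach
$$\varphi:=\operatorname{sgn}(u-u')\,|u-u'|^{r-1}\big/\|u-u'\|_r^{r-1}.$$
This function has norm at most one in the dual of $L_r$, and $\int\varphi(u-u')=\|u-u'\|_r$.

Let $\mathrm D'$ be the empirical measure of the auxiliary sample. Choose $g\in\mathcal G$ to minimize $\sup_\varphi|\int\varphi g-\int\varphi\,d\mathrm D'|$ to within $1/n$. Using the $\varphi$ attached to $g$ and any competitor gives
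$$\|g-f\|_r\le3\inf_{u\in\mathcal G}\|u-f\|_r+2\xi+\frac1n,\qquad \xi:=\sup_\varphi\Bigl|\int\varphi\,d\mathrm D'-\int\varphi f\Bigr| .\tag{11}$$

*The case $r=1$.* Take the members of $\mathcal G_N$ with rational coefficients. For each pair of trees, $u-u'$ ranges over a vector space of dimension at most $V:=2(d+1)N$. By Sauer's lemma, the sets $\{u>u'\}$ have at most $(4d)^{2N}(ek/V)^V$ traces on $k\ge V$ points. Their VC dimension is therefore at most $CN$.

The expected uniform deviation of the empirical measure over a class of VC dimension $V'$ is at most $C\sqrt{V'/n}$ (Devroye and Lugosi, 2001, Chapters 3 and 4). So (10) and (11) give risk at most $C(N^{-s/d}+\sqrt{N/n})$.

Compute these estimators on half of the auxiliary sample, for all powers of two $N\le n$. Select among them by (11) on the other half. By Hoeffding's inequality, this adds at most $C\sqrt{\log(n+1)/n}\le C\varepsilon_n$. The resulting estimator has risk at most $C\varepsilon_n$ and does not depend on the class.

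*The case $1<r\le2$.* Take $J$ as in Theorem 4(i), and put $f^{(-1)}:=0$. By (10), the increment $f^{(l)}-f^{(l-1)}$ has norm at most $Ch_l^s$. It lies in one of $\exp(Ch_l^{-d})$ subspaces of dimension at most $Ch_l^{-d}$.

Cover these increments to accuracy $2^{l-J}h_J^s$, for each $l\le J$. This covers the class by balls of radius $C_1\varepsilon_n$, and the logarithm of their number is at most
$$C\sum_{l\le J}h_l^{-d}(1+J-l)\le Cn\varepsilon_n^2 .$$
Let $\mathcal G$ be a maximal $3C_1\varepsilon_n$-separated subset of the class. Then $\log\#\mathcal G\le Cn\varepsilon_n^2$.

Every $\varphi$ satisfies $\int\varphi^2f\le R$, because the dual exponent is at least two. It also satisfies $|\varphi|\le C/\varepsilon_n$. Bernstein's inequality and a union bound give $\mathbb E\xi\le C\varepsilon_n$, and (11) concludes the proof. ∎

### 5.4 Proofs Related to Section 3

**Proof of Theorem 3.** Take $L_1$-norms in (7). Given the tree, $w(B)$ is the probability that $B\in\pi^\circ$, so
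$$\mathbb E\sum_Bw(B)e_f(B)=\mathbb E\sum_{B\in\pi^\circ}e_f(B).\qquad∎$$

**Proof of Theorem 4.** Condition on the auxiliary sample.

(i) We have $h_J^s\asymp\varepsilon_n\asymp(nh_J^d)^{-1/2}$. Since $r/2\le1$, Proposition 10 gives
$$\|f-K_\Pi f\|_r+\sqrt{N(\Pi)/n}\le C\bigl(\varepsilon_n+\|f-g\|_r\bigr).\tag{12}$$
Add Proposition 11 and take expectations.

(ii) For a law $\Pi$, put
$$\Gamma_\Pi(u):=\|u-K_\Pi u\|_r+\sqrt{N(\Pi)/n}.$$
Each $\Gamma_\Pi$ is $2$-Lipschitz on the separable space $L_r$. Hence the set of all laws produced by Algorithm 1, over all inputs, has a countable subset with the same infimum of $\Gamma_\Pi(u)$ for every $u$.

Let $\hat\Pi$ be the first law in this subset for which $\Gamma_\Pi(g)$ is within $1/n$ of the infimum. This choice is measurable. If $\Pi^*$ is the law used in (i), then
$$\Gamma_{\hat\Pi}(f)\le\Gamma_{\Pi^*}(f)+4\|f-g\|_r+1/n .$$
Now apply (12) and Proposition 11. ∎

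**Proof of Corollary 5.** Use the guides of Lemma 12 in Theorem 4, and note that $T^{-1/2}\le\varepsilon_n$. ∎

**Proof of Theorem 6.** We construct a density with many thin terraces and test the bias against a sawtooth whose jumps lie on the terraces.

*Step 1: a direction.* There is a unit vector $v$ such that, with probability at least $7/8$, every cell $A$ of a member satisfies
$$\operatorname{Var}_A\langle v,\cdot\rangle\ge c\,(\operatorname{diam}A)^2.\tag{13}$$
The variance is taken under the uniform law on $A$.

In case (a) any $v$ works, because the inscribed ball occupies a fixed fraction of $A$. In case (b), the variance is $\sum_i\langle v,o_i\rangle^2|A_i|^2/12$, where $(o_i)$ is the frame. For a uniformly random $v$ and any fixed frame, $\min_i|\langle v,o_i\rangle|\ge c$ with probability at least $7/8$. Fubini's theorem supplies a suitable fixed $v$.

*Step 2: the density.* Let $x_0$ be the centre of the unit cube. Let $\chi$ be a smooth cutoff, radial about $x_0$, equal to one within distance $1/4$ and supported within distance $1/2$. Put
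$$f_0(x):=\chi(x)\bigl(1+\langle v,x-x_0\rangle\bigr)\Big/\int\chi .$$

By Sard's theorem, there are a compact interval $I\subset(0,\infty)$ of regular values of $f_0$ and a cube $\Omega$ within distance $1/8$ of $x_0$ such that $f_0(\Omega)\subset I$. By the coarea formula,
$$\mu\{|f_0-y|\le t\}\le Ct\quad\text{for }y\in I\text{ and small }t.\tag{14}$$
Rotating these objects about $x_0$ shows that the constants do not depend on $v$.

Choose $\ell=2^{-k}$ with $\|\nabla f_0\|_\infty\Delta\le\ell<2\|\nabla f_0\|_\infty\Delta$. Put $M:=\lfloor\ell^{-\beta}\rfloor$, and let $y_0<\dots<y_M$ divide $I$ into equal parts. Since $0<\beta<1$, we have $M\ell\to0$ as $\Delta\to0$. From now on, $\Delta_0$ is taken sufficiently small.

Let $\zeta$ be smooth, even and nonincreasing in $|y|$, with $\zeta=1$ on $[-2,2]$ and $\zeta=0$ outside $(-3,3)$. Define
$$W(y):=y-\sum_{i=0}^M(y-y_i)\,\zeta\Bigl(\frac{y-y_i}\ell\Bigr),\qquad f:=\frac{W(f_0)}Z,\qquad Z:=\int W(f_0).$$
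The function $W$ is nondecreasing. It is constant within distance $2\ell$ of each $y_i$, and it is the identity at distance more than $3\ell$ from all of them. By (14), $Z\in[1/2,2]$. So $f$ is a bounded density, and it is bounded below on $\Omega$.

A smooth partition of unity writes $f_0$ as a bounded sum of atoms of level $0$. It also writes $W(f_0)-f_0$ as a sum of atoms of level $k$ with coefficients at most $C\ell$. By (14), the cubes carrying these atoms have total volume at most $CM\ell$. Since
$$\ell(M\ell)^{1/p}\le\ell^{1+(1-\beta)/p}=\ell^s,$$
we have $f\in\mathcal B(\mathbf s,p,R_0)$.

*Step 3: the bias.* Condition on the auxiliary sample, so that $\Pi$ is fixed. Define $\psi(y):=(y-y_i)/(y_{i+1}-y_i)$ on $[y_i,y_{i+1})$, and $\psi:=0$ elsewhere. Put $\varphi:=\psi(f_0)$, so that $0\le\varphi\le1$. With $A(x)$ denoting the cell containing $x$,
$$\|f-K_\Pi f\|_1\ge\int\varphi\,(f-K_\Pi f)=\mathbb E\int\operatorname{Cov}_{A(x)}(\varphi,f)\,dx .\tag{15}$$

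Every covariance in (15) is nonnegative. Indeed, $f_0(A)$ is an interval of length at most $\ell$. If it contains some $y_i$, then $f$ is constant on $A$. Otherwise both $\varphi$ and $f$ are nondecreasing functions of $f_0$ on $A$.

Let $X$ be uniform on $\Omega$ and independent of $\pi$. Let $h\in(0,\Delta]$ be a median of $\operatorname{diam}A(X)$. By (14), with probability at least $7/8$ the value $f_0(X)$ is at distance more than $4\ell$ from every $y_i$. In that event $f$ and $\varphi$ are affine on $A(X)$, and
$$\operatorname{Cov}_{A(X)}(\varphi,f)\ge cM\operatorname{Var}_{A(X)}\langle v,\cdot\rangle .$$
With probability at least $1/4$, this event, (13) and $\operatorname{diam}A(X)\ge h$ all hold. Hence
$$\|f-K_\Pi f\|_1\ge cMh^2\ge c\Delta^{-\beta}h^2.\tag{16}$$

*Step 4: the stochastic error.* Let $\bar f:=\mathbb E_\Pi f_{\mathrm D,\pi}$. Tile $\Omega$ by equal cubes $Q$ of side length in $[h,2h]$, and put $u_Q:=K_\Pi\mathbf 1_{3Q}$. Then $0\le u_Q\le1$ and $\int u_Q\le Ch^d$.

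For $x\in Q$, we have $u_Q(x)\ge\Pi(\operatorname{diam}A(x)\le h)$. The average of this probability over $\Omega$ is at least $1/2$. So for at least a third of the cubes, the mean of $u_Q$ on $Q$ is at least $1/4$. For these cubes, the variance $V_Q$ of $u_Q$ under $f$ satisfies
$$V_Q\ge ch^d-Ch^{2d}\ge c'h^d .$$

By symmetry of $K_\Pi$,
$$\int_{3Q}(\bar f-K_\Pi f)=\int u_Q\,d\mathrm D-\int u_Qf=:\frac Yn .$$
Here $Y$ is a sum of $n$ independent centred variables bounded by one. Thus $\mathbb EY^2=nV_Q$ and $\mathbb EY^4\le nV_Q+3n^2V_Q^2$. By Hölder's inequality,
$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac{nV_Q}{\sqrt{1+3nV_Q}} .$$
Sum over the at least $ch^{-d}$ selected cubes, whose dilates have bounded overlap. This gives
$$\mathbb E\|\bar f-K_\Pi f\|_1\ge c\min\{1,(nh^d)^{-1/2}\}.\tag{17}$$

*Step 5: conclusion.* By Jensen's inequality, the risk of $f_{\mathrm D,\mathrm E}$ is at least that of $\bar f$. The risk of $\bar f$ is at least the bias, and also at least the stochastic error minus the bias. So (16) and (17) give
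$$\mathbb E\|f_{\mathrm D,\mathrm E}-f\|_1\ge c\Bigl(\Delta^{-\beta}h^2+\min\{1,(nh^d)^{-1/2}\}\Bigr).$$
Minimizing over $h>0$ proves (5).

If $N(\Pi)\le C_0\Delta^{-d}$, then
$$\frac12\le\mathbb P\bigl(\operatorname{diam}A(X)\le h\bigr)\le\frac{N(\Pi)\,h^d}{\mu(\Omega)},$$
so $c\Delta\le h\le\Delta$. The risk is then at least $c(\Delta^{2-\beta}+\min\{1,(n\Delta^d)^{-1/2}\})$. Since $2-\beta=s'$, minimizing over $\Delta$ proves (6).

Both bounds are uniform in $\Pi$, so they persist after averaging over the auxiliary sample. ∎

## 6 Conclusion

An equally weighted average of ordinary histograms can be locally adaptive while exploiting smoothness up to any order below two. With calibrated random splitting and stopping, constant leaves inherit the approximation power of affine leaves. This yields minimax rates for bounded, compactly supported densities in inhomogeneous anisotropic Besov classes.

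For isotropic smoothness $1<s<2$ and $p<1$, honest ensembles with the cell shapes of Assumption B cannot achieve this in $L_1$ by refining a grid of the optimal width. They need some cells that are polynomially wider. The exact rate at smoothness two, and the smallest cell diameter that suffices, remain open.
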